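# Computational gaps in sparse regression with known covariance and in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-sparse linear model with $p$ correlated Gaussian covariates can be learned from $O(k\log p)$ samples by exhaustive search. The known statistical query and low-degree lower bounds for efficient prediction stop at $k^2$ samples, and they need the covariance to be hidden from the learner. In this paper, we construct a new design from the inclusion–exclusion formula for set partitions. It shows that about $k^{1.54}$ samples are needed in both models even when the covariance is known exactly. When the covariance is unknown, the bound rises to $k^{3.08}$. The exponent $3.08$ also holds for recovering a Gaussian graphical model of degree $k$ whose edges all have strength at least $1/5$. For a constant $c>0$, the bounds apply to $p^{k^c}$ statistical queries and to polynomial tests of degree $k^c\log p$.

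**MSC:** Primary 62J05; secondary 68Q17, 62H22.

**Keywords:** sparse regression, Gaussian graphical models, statistical queries, low-degree polynomials.

## 1. Introduction

Sparse linear regression is a basic problem in high-dimensional statistics. We observe $m$ independent copies of $(X,y)$, where $X\sim N(0,\Sigma)$ lies in $\mathbb R^p$, $y=\langle w,X\rangle+\xi$, and $w$ has at most $k$ nonzero entries. For every $\Sigma$, best subset selection predicts $y$ well from $O(k\log p)$ samples, but it takes about $p^k$ steps. The Lasso matches this sample size in polynomial time when $\Sigma$ is well conditioned. How many samples an efficient method needs for general $\Sigma$ is not known.

The difficulty is cancellation. As a toy example, let $X_1=Z$ and $X_2=Z+\eta Z'$, with $Z,Z'$ independent and $\eta$ small. The response $(X_2-X_1)/\eta$ is almost uncorrelated with both of its covariates. This example is still easy, since one can try all pairs. A hard example needs cancellations that no short list of trials can anticipate.

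Several papers have studied this question. [10] built designs on which every preconditioned Lasso fails. [11] gave algorithms for certain known ill-conditioned covariances, and noted that no lower bound was available even in the statistical query (SQ) model. Later, [12] and [4] gave evidence that about $k^2$ samples are needed, through sparse PCA with a negative spike. [12] also gave an efficient algorithm that matches this bound on a class containing their hard instances. Two questions remain.

### Known covariance

In the instances of [4, 12], the covariance contains the spike, so a learner who knows $\Sigma$ can read off the support. These results say nothing about the setting of [11], where $\Sigma$ is given or unlabeled data are plentiful. Is there a polynomial gap between statistical and computational sample sizes when $\Sigma$ is known?

### The quadratic barrier

A gap between $k$ and $k^2$ is familiar from many sparse problems. It is also the gap found in [12] for learning Gaussian graphical models of degree $k$, a problem whose hardness was raised in [9]. Is $k^2$ the right answer for general designs and for general sparse graphical models?

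### 1.1. Our contributions

In the SQ and low-degree models, we answer the first question with yes and the second with no. Throughout,
$$\gamma=\log_3(2e)=1.5411\ldots$$

**Partition design.** We construct one covariance matrix with $p^{k^{\Omega(1)}}$ sparse predictors whose pairwise correlations are at most $k^{-\gamma+\varepsilon}$. For $\Sigma=I$, two flat $k$-sparse vectors that share exactly one coordinate already have correlation $1/k$ in absolute value.

**Lower bound with known covariance.** On this design, low-degree tests need
$$m\ge k^{\gamma-\varepsilon}\log p$$
samples, and SQ algorithms need the accuracy of $k^{\gamma-\varepsilon}$ samples. The SQ bound allows any predictor as output, including dense and nonlinear ones.

**Lower bound beyond the quadratic barrier.** With unknown covariance, $\gamma$ is replaced by $2\gamma>3.08$. The same holds for graph recovery with constant edge strength, where $O(k\log p)$ samples suffice statistically [16].

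### 1.2. Organization of the paper

Section 2 builds the design and explains it through inclusion–exclusion, a counting calculation and a linear circuit. Section 3 defines the models and states the theorems. Section 4 discusses earlier work, and Section 5 lists what remains open. The proofs are in Appendix A. Appendix B gives a consequence for the dictionaries of [11].

## 2. Methodology

We first construct integer vectors and a random subset of them whose sum cancels heavily. We then turn the vectors into Gaussian covariates.

Logarithms are natural unless a base is shown, and $\mathbf 1_S$ is the indicator vector of $S$. A *partial colouring* of $[s]$ is an element $a\in\{0,1,2\}^s$, where $0$ means uncoloured. Let $|a|$ be the number of coloured positions. We write $\sigma\preceq a$ if $a$ agrees with $\sigma$ at every position that $\sigma$ colours.

Fix integers $t\ge2$ and $r,D\ge1$, and put
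$$s=tr,\qquad \mathcal Q=\{\sigma:|\sigma|=r\},\qquad q=|\mathcal Q|=2^r\binom sr,\qquad R=2^sD^t .$$
A matrix $z\in\{\pm1\}^{\mathcal Q\times D}$ is *good* if $\|zz^T/D-I\|_F\le1/2$.

### 2.1. The partition design

> **Algorithm 1: Partition design**
>
> **Require:** $t,r,D$. **Ensure:** vectors $\phi_i\in\mathbb Z^R$ and a random index set $S$.
>
> 1. Let the indices be all tuples $i=(a,u_1,\dots,u_t)$ with $a\in\{0,1,2\}^s$ and $u_j\in\{-q,\dots,q\}^D$.
> 2. Set $\phi_i=\omega_a\otimes u_1\otimes\cdots\otimes u_t$. Here $\omega_a$ has entries $\omega_a(b)=(-1)^{s-|a|}\,1\{a\preceq b\}$ for $b\in\{1,2\}^s$.
> 3. Draw a secret $x=(x_1,\dots,x_t)$ of independent, uniformly random good matrices. Let $x_{j,\sigma}$ be row $\sigma$ of $x_j$.
> 4. For each $a$ and $j$, set $u_j(a)=\sum_{\sigma\in\mathcal Q,\ \sigma\preceq a}x_{j,\sigma}$.
> 5. Return $(\phi_i)$ and $S(x)=\{(a,u_1(a),\dots,u_t(a)):a\in\{0,1,2\}^s\}$.

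**Remark 1.** Two properties of Algorithm 1 matter.

- The vectors $\phi_i$ do not depend on the secret. Only the support $S(x)$ does, and $|S(x)|=3^s$.
- An index records only sums of rows. It carries $O(tD\log q)$ bits about a secret of about $tDq$ bits. This is why there are far more supports than covariates.

### 2.2. Derivation of the signal from inclusion–exclusion

Let $V(x)=\sum_{i\in S(x)}\phi_i$. For $b\in\{1,2\}^s$ and $\pi:[s]\to[t]$, let $b^{\pi,j}$ be the partial colouring that keeps the colours of $b$ on $\pi^{-1}(j)$ only. Call $\pi$ *balanced* if every $\pi^{-1}(j)$ has size $r$. Block $b$ of $V(x)$ is
$$V(x)_b=\sum_{\pi\text{ balanced}}x_{1,b^{\pi,1}}\otimes\cdots\otimes x_{t,b^{\pi,t}}.\tag{2.1}$$

To see this, expand $\sum_{a\preceq b}(-1)^{s-|a|}u_1(a)\otimes\cdots\otimes u_t(a)$. For $\sigma_1,\dots,\sigma_t\preceq b$, the coefficient of $x_{1,\sigma_1}\otimes\cdots\otimes x_{t,\sigma_t}$ is $\sum_{U\subseteq A\subseteq[s]}(-1)^{s-|A|}$, where $U$ is the set of positions coloured by some $\sigma_j$. This is $1$ if $U=[s]$ and $0$ otherwise. Finally, $t$ sets of size $r$ cover $[s]$ only if they partition it.

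This cancellation is the one in Ryser's formula [18] and in the set partitioning algorithm of [2].

### 2.3. Derivation of the exponent from random partitions

The following calculation explains $\gamma$ and is not part of the proof. Suppose that the rows of each $x_j$ are orthogonal, and take the index $i\in S(x)$ with $a=b$. By (2.1),
$$\cos^2\big(\phi_i,V(x)\big)=2^{-s}\cdot\frac{s!/(r!)^t}{\binom sr^t}.$$
The fraction is the probability that $t$ random $r$-sets partition $[s]$. For large $t$, a position is covered exactly once with probability close to $1/e$, and the fraction is roughly $e^{-s}$. So a signal made of $k=3^s$ vectors has squared cosine about $(2e)^{-s}=k^{-\gamma}$ with this one. Appendix A proves a bound of the same order for the cosine between two signals, outside an event of superpolynomially small probability.

### 2.4. Derivation of the covariates from a noisy circuit

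In the next algorithm, each occurrence of "noise" is a new independent $N(0,1)$ variable.

> **Algorithm 2: Noisy circuit**
>
> **Require:** $(\phi_i)$ and $p$. **Ensure:** a centred Gaussian vector $X\in\mathbb R^p$.
>
> 1. *Amplifiers.* Let $\ell=\lceil3\log_2p\rceil$. For each $\iota\in[R]$, set $Z_{\iota,0}=$ noise and $Z_{\iota,l}=2Z_{\iota,l-1}+$ noise for $1\le l\le\ell$.
> 2. *Copies.* Starting from $Z_{\iota,\ell}$, create a line of $\sum_i|\phi_i(\iota)|$ variables, each equal to its predecessor plus noise. Allot $|\phi_i(\iota)|$ of them to index $i$, with the sign of $\phi_i(\iota)$.
> 3. *Accumulators.* For each $i$, set $A_{i,0}=$ noise and $A_{i,l}=A_{i,l-1}\pm C+$ noise. Here $C$ is the $l$-th copy allotted to $i$, taken with its sign.
> 4. *Outputs.* Set $X_i$ equal to the last accumulator of $i$ plus noise.
> 5. Return all these variables, padded to length $p$ with pure noise.

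We write $\Sigma$ for the covariance of $X$ and $\Theta=\Sigma^{-1}$. We regard $S(x)$ as a set of output coordinates. The amplifiers make $X_i$ almost equal to $\langle\phi_i,Z_{\cdot,\ell}\rangle$, and the local definitions make $\Theta$ sparse.

## 3. Main Results

### 3.1. Generative Model

Fix $\varepsilon\in(0,1)$ and integers $k,p$ with $\log p\ge k^\varepsilon$. Set
$$t=\lceil(176/\varepsilon)^2\rceil,\qquad r=\Big\lfloor\frac{\log_3k}{t}\Big\rfloor,\qquad D=\Big\lfloor\frac{\log p}{4t\log(2q+1)}\Big\rfloor,$$
$$c=\frac{\varepsilon}{32t},\qquad\alpha=k^{-\gamma+\varepsilon/4}.$$
For supports $S,S'$ returned by Algorithm 1, define
$$\nu_S^2=\mathbf 1_S^T\Sigma\mathbf 1_S,\qquad\rho(S,S')=\frac{\mathbf 1_S^T\Sigma\mathbf 1_{S'}}{\nu_S\nu_{S'}}.$$
We consider three models. In the first two, $y=\langle w,X\rangle+\xi$ with independent $\xi\sim N(0,1)$.

- **(K) Known covariance.** $X\sim N(0,\Sigma)$ and $w=\mathbf 1_S/\nu_S$.
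- **(U) Unknown covariance.** With $\tau=1/k$,
$$X\sim N\big(0,\ \Sigma-(1-\tau^2)\nu_S^{-2}\,\Sigma\mathbf 1_S\mathbf 1_S^T\Sigma\big),\qquad w=\mathbf 1_S/(\tau\nu_S).$$
- **(G) Graphical model.** $X\sim N\big(0,(\Theta+\mathbf 1_S\mathbf 1_S^T)^{-1}\big)$.

Put $h=1$ for (K) and $h=2$ for (U) and (G). Under the *null model*, $X\sim N(0,\Sigma)$. In the regression cases the null also has $y\sim N(0,2)$, independent of $X$.

**Remark 2.** On the three models:

- Model (K) is model (U) with $\tau=1$. In both, the signal and the noise have variance $1$.
- In (K) and (U), a learner *succeeds* if it returns a measurable $f$ with $\mathbb E(f(X)-\langle w,X\rangle)^2\le1/4$. The zero predictor has error $1$.
- In (G), a learner *succeeds* if it returns the graph of the precision matrix. The graph of a precision matrix $\Omega$ joins $i\ne j$ when $\Omega_{ij}\ne0$. The *strength* of this edge is $|\Omega_{ij}|/\sqrt{\Omega_{ii}\Omega_{jj}}$.

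### 3.2. Main Results

All three theorems hold for every $\varepsilon\in(0,1)$, every $k\ge k_0(\varepsilon)$ and every $p\ge\exp(k^\varepsilon)$. The first describes the design.

**Theorem 3.** *The construction is well defined, and every support has $|S|\le k$.*

1. *The graph of $\Theta$ has maximum degree at most $4$, and the graph of $\Theta+\mathbf 1_S\mathbf 1_S^T$ has maximum degree at most $k$. In both, every edge has strength at least $1/5$.*
2. *There is a family $\mathcal S$ of at least $p^{k^{2c}}$ supports with $|\rho(S,S')|\le2\alpha$ for all distinct $S,S'\in\mathcal S$.*

An SQ algorithm sees the distribution only through the oracle $\mathrm{VSTAT}(m)$ of [6], which models the accuracy of $m$ samples. A query is a function $\psi$ of one sample with values in $[0,1]$. If its mean is $\mu$, the oracle may return any number within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$ of $\mu$.

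**Theorem 4.** *Let $S$ be uniform on $\mathcal S$, in any of the three models. There is a valid $\mathrm{VSTAT}(k^{h\gamma-\varepsilon})$ oracle against which every algorithm making at most $p^{k^c}$ queries succeeds with probability at most $1/p$. The algorithm may be adaptive and randomized, and may know $\Sigma$ and $\mathcal S$.*

For the low-degree model [13], let $\mathbb E_1$ denote expectation when $S$ is drawn by Algorithm 1 and $m$ samples are then drawn from the model. Let $\mathbb E_0$ and $\mathrm{Var}_0$ refer to the null.

**Theorem 5.** *In any of the three models, let $m\le k^{h\gamma-\varepsilon}\log p$. Every polynomial $f$ of degree at most $k^c\log p$ in the $m$ samples satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le k^{-\varepsilon/8}\sqrt{\mathrm{Var}_0f}.$$

**Remark 6.** On Theorems 4 and 5:

- Without a time limit, $O(k\log p)$ samples suffice in all three models. For (K) and (U) this is best subset selection; see [11, Section 1]. For (G), the method of [16] recovers a graph of degree $k$ and edge strength $\kappa$ from $O(k\kappa^{-2}\log p)$ samples.
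- Theorem 4 gives a polynomial gap when, for instance, $\log p$ is of order $k^\varepsilon$. Theorem 5 keeps the factor $\log p$, so its gap persists when $k$ is fixed and $p\to\infty$.
- Theorem 5 concerns testing, which is no harder than learning. A good predictor can be checked on held-out samples, and a recovered graph can be compared with the graph of $\Theta$.
- Both theorems are unconditional within their models. They are evidence, and not a proof, of hardness for all polynomial-time algorithms.

## 4. Related Works

Worst-case hardness of sparse regression was proved in [17] and strengthened in [7, 15, 20]. These results concern chosen design matrices and sparse outputs. [8] obtained average-case hardness from lattice problems, again for sparse outputs. For the isotropic design, [1] proved low-degree lower bounds at sample sizes of order $k\log p$. On the algorithmic side, [5] handles arbitrary designs when the support is uniformly random, and [9] learns attractive and walk-summable graphical models with no condition number bound.

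The closest results are the quadratic lower bounds of [4, 12]. The idea of hiding a regression behind a negative spike is theirs, and the hardness of negative spikes was studied earlier in [3]. We use this idea to pass from $\gamma$ to $2\gamma$, with the spike placed on the partition design instead of the identity.

Several other ingredients are known. The constant $1/e$ is the limiting squared overlap of the $W$ state with product states [19]. The induction in Lemma 8 is the multiplicativity of this overlap for nonnegative tensors [21]. Encodings of linear relations by sparse quadratic forms appear in [10, 14]. The counting argument for queries follows [6]. Our contribution is the design and its correlation bound.

## 5. Conclusion and discussion

In the SQ and low-degree models, knowing the covariance does not close the computational gap in sparse regression. Without that knowledge the sample size can exceed $k^3$, both for regression and for graphical models. The cause is a tensor that has a short expansion into rank-one terms but is far from every rank-one tensor.

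We do not claim that $\gamma$ is optimal, and a better tensor may raise it. Our results do not exclude an efficient algorithm with $\mathrm{poly}(k)\log p$ samples. They also require $k\le(\log p)^{1/\varepsilon}$, and the threshold $k_0(\varepsilon)$ is very large. It would be interesting to cover $k=p^{\Omega(1)}$, and to derive these exponents by reduction from a standard hardness assumption.

## Appendix A. Technical Proof

Throughout, $k$ is large in terms of $\varepsilon$. Since $p\ge\exp(k^\varepsilon)$, any power of $k$ depending only on $\varepsilon$ is at most $p$. We begin with the sizes of the parameters.

**Lemma 7.** *We have*
$$3^{-t}k<3^s\le k,\qquad q\le k^{\varepsilon/16},\qquad D\ge\frac{\log p}{8t\log k}\ge8q^2.$$
*At least half of all sign matrices are good. Steps 1–4 of Algorithm 2 create at most $p$ variables.*

*Proof.* The first claim follows from the choice of $r$. Next,
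$$q\le(2et)^r\le k^{\log(2et)/t}\le k^{11/\sqrt t}\le k^{\varepsilon/16}.$$
Hence $2q+1\le k$, and the bounds on $D$ follow from $\log p\ge k^\varepsilon$.

A uniform sign matrix has $\mathbb E\|zz^T/D-I\|_F^2\le q^2/D\le1/8$. By Markov's inequality, it is good with probability at least $1/2$.

The number of indices is $n=3^s(2q+1)^{tD}\le kp^{1/4}$, and the entries of $\phi_i$ are at most $q^t$ in absolute value. So the number of variables is at most $R(\ell+1)+2nRq^t+2n$. Since $R\le k(\log p)^t$ and $q\le k\le(\log p)^{1/\varepsilon}$, this is at most $p^{1/4}(\log p)^{O_\varepsilon(1)}\le p$. ∎

The main estimate concerns the following multilinear form. For matrices $g_1,\dots,g_t$ with rows and columns indexed by $\{0,1,2\}^s$, let
$$F_s(g_1,\dots,g_t)=\sum_{b\in\{1,2\}^s}\ \sum_{\pi,\pi':[s]\to[t]}\ \prod_{j=1}^tg_j\big(b^{\pi,j},b^{\pi',j}\big).$$
Here $\pi$ and $\pi'$ need not be balanced, so the definition makes sense for every $s\ge1$.

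**Lemma 8.** *With $K=t/e+4\sqrt t$,*
$$|F_s(g_1,\dots,g_t)|\le K^s\prod_{j=1}^t\|g_j\|_F.$$

*Proof.* First let $s=1$. We may assume that each $g_j$ is nonnegative with $\|g_j\|_F=1$. Then
$$F_1=\sum_j\big(g_j(1,1)+g_j(2,2)\big)\prod_{l\ne j}g_l(0,0)+\sum_{j\ne j'}\sum_{b=1}^2g_j(b,0)\,g_{j'}(0,b)\prod_{l\ne j,j'}g_l(0,0).$$
Put $y_j=1-g_j(0,0)^2\in[0,1]$ and $Y=\sum_jy_j$. Then $g_j(0,0)\le e^{-y_j/2}$ and $\sum_j\sqrt{y_j}\le\sqrt{tY}$.

Since $g_j(1,1)+g_j(2,2)\le\sqrt{2y_j}$, the first sum is at most $\sqrt{2tY}\,e^{(1-Y)/2}\le\sqrt{2t}$.

Let $\lambda_j$ and $\lambda_j'$ be the Euclidean norms of $(g_j(b,0))_{b=1,2}$ and $(g_j(0,b))_{b=1,2}$. Then $\lambda_j+\lambda_j'\le\sqrt{2y_j}$. By the Cauchy–Schwarz and AM–GM inequalities, the second sum is at most
$$e^{-Y/2}\Big(\sum_j\lambda_je^{y_j/2}\Big)\Big(\sum_j\lambda'_je^{y_j/2}\Big)\le\frac{e^{-Y/2}}2\Big(\sum_j\sqrt{y_j}\,e^{y_j/2}\Big)^2.$$
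On $[0,1]$ we have $\sqrt y\,e^{y/2}\le\sqrt y+y$. So the last expression is at most
$$\frac{e^{-Y/2}}2\big(\sqrt{tY}+Y\big)^2=\Big(\frac{tY}2+\sqrt t\,Y^{3/2}+\frac{Y^2}2\Big)e^{-Y/2}\le\frac te+1.16\sqrt t+1.09,$$
where the three terms are maximized at $Y=2,3,4$. Adding the two sums gives $F_1\le K$.

For $s>1$, split $g_j$ into nine blocks according to the last entries of its row and column indices. Let $\hat g_j$ be the $3\times3$ matrix of the Frobenius norms of these blocks, so that $\|\hat g_j\|_F=\|g_j\|_F$. For fixed $b_s,\pi(s),\pi'(s)$, the remaining sum is $F_{s-1}$ applied to one block of each $g_j$. By induction,
$$|F_s(g_1,\dots,g_t)|\le K^{s-1}F_1(\hat g_1,\dots,\hat g_t)\le K^s\prod_j\|g_j\|_F.\qquad∎$$

For two secrets $x,x'$, define
$$G_j=\frac{x_j{x_j'}^T}{D},\qquad T=\sum_{j=1}^t\|G_j\|_F^2.$$

**Lemma 9.** *For all secrets, $V(x)\ne0$ and*
$$\frac{|\langle V(x),V(x')\rangle|}{\|V(x)\|\,\|V(x')\|}\le k^{-\gamma+\varepsilon/8}\,T^{t/2}.$$

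*Proof.* Extend each $G_j$ by zeros outside $\mathcal Q\times\mathcal Q$. Unbalanced maps then contribute nothing to $F_s$. So (2.1) and Lemma 8 give
$$|\langle V(x),V(x')\rangle|=D^t|F_s(G_1,\dots,G_t)|\le D^tK^sT^{t/2}.$$

Let $W_b\in\{0,1\}^{\mathcal Q^t}$ indicate the tuples $(b^{\pi,1},\dots,b^{\pi,t})$ with $\pi$ balanced. Then $\|W_b\|^2=s!/(r!)^t\ge t^s/(s+1)^t$, because the balanced multinomial coefficient is the largest of at most $(s+1)^t$ coefficients. Good matrices satisfy $x_jx_j^T\succeq(D/2)I$. Hence
$$\|V(x)\|^2=\sum_bW_b^T\Big(\bigotimes_jx_jx_j^T\Big)W_b\ge\frac{D^t(2t)^s}{(2s+2)^t}.$$

The ratio in the lemma is therefore at most $(2s+2)^t(K/2t)^sT^{t/2}$. Now $K/2t\le(1+11/\sqrt t)/(2e)$. We also have
$$(2e)^{-s}=(3^s)^{-\gamma}\le3^{t\gamma}k^{-\gamma},\qquad(1+11/\sqrt t)^s\le k^{\varepsilon/16}.$$
The remaining factor $3^{t\gamma}(2s+2)^t$ is at most $k^{\varepsilon/16}$ for large $k$. ∎

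Next we show that $T$ is rarely large.

**Lemma 10.** *For independent secrets and $0\le u\le D/6$,*
$$\mathbb E\,e^{uT}\le\exp(4tq^2u/D).$$

*Proof.* Fix a good $x_j$, and let $\mathcal A$ be the linear map $z\mapsto x_jz^T/D$. Then $\|\mathcal A^T\mathcal A\|\le3/(2D)$ and $\operatorname{tr}\mathcal A^T\mathcal A=q^2/D$. Let $z$ be uniform over all sign matrices, and let $g$ be standard Gaussian. Using $\cosh a\le e^{a^2/2}$,
$$\mathbb E\,e^{u\|\mathcal Az\|^2}=\mathbb E\,e^{\sqrt{2u}\langle\mathcal A^Tg,z\rangle}\le\mathbb E\,e^{u\|\mathcal A^Tg\|^2}=\det(I-2u\mathcal A^T\mathcal A)^{-1/2}\le e^{2q^2u/D}.$$
The last step uses $(1-a)^{-1/2}\le e^a$ on $[0,1/2]$.

Conditioning $z$ to be good at most doubles the mean of the nonnegative variable $e^{u\|\mathcal Az\|^2}-1$. Thus
$$\mathbb E\,e^{u\|G_j\|_F^2}\le2e^{2q^2u/D}-1\le e^{4q^2u/D}.$$
Multiply over the $t$ independent values of $j$. ∎

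We now transfer these bounds to the Gaussian covariates.

**Lemma 11.** *For $S=S(x)$ and $S'=S(x')$,*
$$\nu_S^2\le7p^8,\qquad|\rho(S,S')|\le k^{-\gamma+\varepsilon/8}\,T^{t/2}+p^{-3}.$$

*Proof.* The variables $Z_{\iota,\ell}$ are independent, with common variance $H^2=(4^{\ell+1}-1)/3\in[p^6,6p^6]$. By construction,
$$\sum_{i\in S}X_i=\langle V(x),Z_{\cdot,\ell}\rangle+E_S,$$
where $E_S$ is a combination of the noises in steps 2–4.

The noise of a copy enters $E_S$ at most once for each copy on its line. The noise of an accumulator or an output enters at most once. So $E_S$ has at most $p$ terms, each with a coefficient of size at most $p$. Hence $\mathrm{Var}\,E_S\le p^3$. Also, $E_S$ is independent of the amplifiers.

The vector $V(x)$ is nonzero and integral, so $1\le\|V(x)\|\le\sum_i\|\phi_i\|_1\le p$. Therefore
$$H^2\|V(x)\|^2\le\nu_S^2\le7p^8,\qquad|\mathbf 1_S^T\Sigma\mathbf 1_{S'}|\le H^2|\langle V(x),V(x')\rangle|+p^3.$$
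Divide by $\nu_S\nu_{S'}$ and apply Lemma 9. ∎

**Corollary 12.** *Let $B=k^{4c}$. For independent secrets, $\mathbb P(T>B)\le p^{-3k^{2c}}$. If $T\le B$, then*
$$|\rho(S,S')|\le\alpha T/B+p^{-3}\le2\alpha.$$

*Proof.* Take $u=D/6$ in Lemma 10. Since $q^2\le D/8$ and $B\ge4t$,
$$\mathbb P(T>B)\le e^{-BD/6+tD/12}\le e^{-BD/7}.$$
By Lemma 7, $BD/7\ge3k^{2c}\log p$. If $T\le B$, then $T^{t/2}\le B^{t/2}\,T/B$, and $B^{t/2}=k^{\varepsilon/16}$. Now apply Lemma 11. ∎

*Proof of Theorem 3.* Lemma 7 shows that the construction is well defined and that $|S|\le k$.

Algorithm 2 says that $MX$ is standard Gaussian for a unit triangular integer matrix $M$. So $\Theta=M^TM$ is positive definite and integral. Two variables can be adjacent only if they occur in the same defining equation. This gives the following bounds.

- An amplifier has at most two neighbours, and an output has one.
- A copy has at most two neighbours on its line and two among the accumulators.
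- An accumulator occurs in two equations, each with at most two other variables.

Thus $\Theta$ has degree at most $4$. Adding $\mathbf 1_S\mathbf 1_S^T$ puts a clique on the outputs in $S$, whose degrees become $|S|\le k$.

A diagonal entry of $\Theta$ is at most $5$ for an amplifier, $3$ for a copy and $2$ for an accumulator. It is $1$ for an output, or $2$ after the clique is added. Nonzero off-diagonal entries are integers, so every edge has strength at least $1/5$.

For part 2, draw $\lceil p^{k^{2c}}\rceil$ independent secrets. By Corollary 12 and a union bound, with positive probability every pair has $T\le B$. The supports are then distinct, since $2\alpha<1$. ∎

It remains to turn correlations into lower bounds. Let $L_S$ be the likelihood ratio of one sample against the null. Inner products of likelihood ratios are taken in $L^2$ of the null. With $\rho=\rho(S,S')$, define
$$\Lambda=2\rho^2+\tau^2|\rho|\ \text{ in (K) and (U)},\qquad\Lambda=\rho^2\ \text{ in (G)},$$
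where $\tau=1$ in (K). We always have $\Lambda\le3$. Since $k^{-2}\le\alpha$,
$$|\rho|\le2\alpha\quad\Longrightarrow\quad\Lambda\le5\alpha^{h-1}|\rho|\le10\alpha^h\le\tfrac12.\tag{A.1}$$

**Lemma 13.** *We have $\|L_S\|^2\le p^5$. For $m$ samples, the Hermite components of $L_S^{\otimes m}$ of odd degree vanish. The components of $L_S^{\otimes m}$ and $L_{S'}^{\otimes m}$ of degree $2j$ have inner product at most $\binom{m+j-1}{j}\Lambda^j$ in absolute value.*

*Proof.* Use the coordinates $\Sigma^{-1/2}X$ and $y/\sqrt2$, in which the null is standard Gaussian. Let $v=\Sigma^{1/2}\mathbf 1_S/\nu_S$, and define $v'$ likewise. These are unit vectors with $\langle v,v'\rangle=\rho$. Each model has the form $N(0,I+\Delta)$.

If $\|\Delta\|,\|\Delta'\|<1$, a Gaussian integral gives
$$\langle L_\Delta,L_{\Delta'}\rangle=\det(I-\Delta\Delta')^{-1/2}.\tag{A.2}$$

In (G), $\Delta=-\beta_Svv^T$ with $\beta_S=\nu_S^2/(1+\nu_S^2)<1$. By Lemma 11,
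$$\|L_S\|^2=(1-\beta_S^2)^{-1/2}\le(1+\nu_S^2)^{1/2}\le p^5.$$
The only possible nonzero eigenvalue of $\Delta\Delta'$ is $\beta_S\beta_{S'}\rho^2\le\Lambda$.

In (K) and (U), let $e_y$ be the unit vector of the response. Put $\beta=1-\tau^2$ and $\zeta=\tau/\sqrt2$. Then
$$\Delta=-\beta vv^T+\zeta(ve_y^T+e_yv^T).$$
Its nonzero eigenvalues are the roots of $\theta^2+\beta\theta-\zeta^2$. This polynomial is negative at $0$ and positive at $\pm1$, so $\|\Delta\|<1$. Moreover,
$$\det(I-\Delta^2)=(1-\zeta^2)^2-\beta^2=\frac{\tau^2}2\Big(2-\frac{3\tau^2}2\Big)\ge\frac{\tau^2}4.$$
Hence $\|L_S\|^2\le2k\le p^5$. The nonzero eigenvalues of $\Delta\Delta'$ are those of
$$\begin{pmatrix}-\beta\rho&\zeta\\ \zeta\rho&0\end{pmatrix}^2.$$
They are squares of roots of $\theta^2+\beta\rho\theta-\zeta^2\rho$, so their moduli are at most $(|\rho|+\zeta\sqrt{|\rho|})^2\le\Lambda$.

Thus in every case $\Delta\Delta'$ has at most two nonzero eigenvalues, each of modulus at most $\Lambda$. The likelihood ratios are even functions, so their odd components vanish.

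For $z\in[0,1]$, the Ornstein–Uhlenbeck operator with correlation $\sqrt z$ multiplies the component of degree $2j$ by $z^j$. It also sends $L_\Delta$ to $L_{z\Delta}$. By (A.2), the inner product in degree $2j$ is the coefficient of $z^j$ in $\det(I-z\Delta\Delta')^{-m/2}$. In absolute value, this is at most the coefficient of $z^j$ in $(1-z\Lambda)^{-m}$, which is the stated bound. ∎

*Proof of Theorem 4.* Let $m=k^{h\gamma-\varepsilon}$, so that $m\alpha^h\le k^{-\varepsilon/2}$. For distinct $S,S'\in\mathcal S$, Lemma 13 for one sample and (A.1) give
$$|\langle L_S-1,L_{S'}-1\rangle|\le\sum_{j\ge1}\Lambda^j\le20\alpha^h\le\frac1{4m}.$$

Consider a query $\psi$ with null mean $\mu_0$ and mean $\mu_S$ under $S$. Say that $\psi$ *exposes* $S$ if $\mu_0$ is not a legal answer under $S$. Our oracle returns $\mu_0$ unless $\psi$ exposes $S$, and then it returns $\mu_S$.

We claim that a query exposes at most $p^6$ members of $\mathcal S$. Let $A$ be the set of exposed members, and put $d_S=|\mu_S-\mu_0|$. For $S\in A$ we have $d_S>1/m$ and $md_S^2>\mu_S(1-\mu_S)$. Therefore
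$$\mathrm{Var}_0\psi\le\mu_0(1-\mu_0)\le\mu_S(1-\mu_S)+d_S\le2md_S^2.$$
If $A$ is nonempty, then $\mathrm{Var}_0\psi>0$. With suitable signs, the Cauchy–Schwarz inequality gives
$$|A|\sqrt{\frac{\mathrm{Var}_0\psi}{2m}}\le\Big\langle\psi-\mu_0,\sum_{S\in A}\pm(L_S-1)\Big\rangle\le\sqrt{\mathrm{Var}_0\psi}\,\sqrt{|A|p^5+\frac{|A|^2}{4m}}.$$
Hence $|A|\le4mp^5\le p^6$, as claimed.

Fix the random seed of the algorithm and run it on the null answers. This determines at most $p^{k^c}$ queries and one output. For every $S$ that none of these queries exposes, the real run has the same output.

In (G), that output is correct for at most one $S$.

In (K) and (U), call the output $f$. Let $\Psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function, and consider the extra query
$$\psi(X,y)=\tfrac12+\tfrac12\operatorname{sign}(y)\,\Psi(f(X)).$$
Its null mean is $1/2$. Under $S$, the signal $g=\langle w,X\rangle$ is standard normal. So $\mathbb E[\operatorname{sign}(y)\mid X]=\Psi(g)$ and $\mathbb E\Psi(g)^2=1/3$. The function $\Psi$ is $\sqrt{2/\pi}$-Lipschitz. If $f$ succeeds for $S$, it follows that
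$$\mathbb E[\Psi(g)\Psi(f)]\ge\frac13-\frac1{\sqrt3}\cdot\sqrt{\frac2\pi}\cdot\frac12>\frac1{10}.$$
Then $d_S>1/20$, so the extra query exposes $S$.

In every model, the algorithm therefore succeeds for at most $(p^{k^c}+1)p^6$ members of $\mathcal S$. This is at most $|\mathcal S|/p$. Averaging over the seed completes the proof. ∎

*Proof of Theorem 5.* Let $J=\lceil k^c\log p\rceil$. Let $\bar L$ be the projection of $\mathbb E_SL_S^{\otimes m}$ onto polynomials of degree at most $2J$. By the Cauchy–Schwarz inequality, it suffices to show $\|\bar L\|^2\le1+k^{-\varepsilon/4}$. By Lemma 13,
$$\|\bar L\|^2\le\mathbb E\sum_{j=0}^J\binom{m+j-1}j\Lambda^j,$$
where the expectation is over two independent secrets. We split it according to whether $T\le B$.

If $T\le B$, then Corollary 12 and (A.1) give $\Lambda\le1/2$ and $\Lambda\le5\alpha^hT+5p^{-3}$. The sum is at most
$$(1-\Lambda)^{-m}\le e^{2m\Lambda}\le e^{1/p}e^{uT},\qquad u=10m\alpha^h.$$
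By Lemma 7,
$$u\le10k^{-\varepsilon/2}\log p\le80t\,k^{-\varepsilon/2}(\log k)\,D\le D/6.$$
Lemma 10 and $q^2\le k^{\varepsilon/8}$ bound the contribution of this event by
$$\exp\big(1/p+320t^2k^{-3\varepsilon/8}\log k\big)\le1+\tfrac12k^{-\varepsilon/4}.$$

If $T>B$, we use $\Lambda\le3$ and $(m+J)/J\le k^4$. The sum is at most
$$3^J\binom{m+J}J\le(3ek^4)^J\le p^{10k^c\log k}.$$
This event has probability at most $p^{-3k^{2c}}$. Its contribution is therefore at most $1/p\le\frac12k^{-\varepsilon/4}$. ∎

## Appendix B. Extension to dictionaries

Following [11], a set of nonzero vectors is a *$(k,a)$-dictionary* for $\Sigma$ if, for every $k$-sparse $w$, it contains some $z$ with
$$|w^T\Sigma z|\ge a\sqrt{w^T\Sigma w}\,\sqrt{z^T\Sigma z}.$$
For $\Sigma=I$, the standard basis is a $(k,k^{-1/2})$-dictionary. Question 2.2 of [11] asks how large a dictionary must be for arbitrary $\Sigma$. Since $\gamma/2>0.77$, the next result shows that polynomial size can be impossible even at $a=k^{-0.77}$. It leaves that question open for much smaller $a$.

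**Corollary 14.** *For the matrix $\Sigma$ of Theorem 3 and $a=k^{-(\gamma-\varepsilon)/2}$, every $(k,a)$-dictionary has at least $p^{k^c}$ elements.*

*Proof.* Fix an element $z$, and let $A\subseteq\mathcal S$ be the set of supports $S$ for which $z$ serves $w=\mathbf 1_S$. Sum the unit vectors $\Sigma^{1/2}\mathbf 1_S/\nu_S$ over $A$, with suitable signs, and take the inner product with $\Sigma^{1/2}z$. Theorem 3 gives
$$a^2|A|^2\le|A|+2\alpha|A|^2.$$
Since $a^2\ge4\alpha$, we get $|A|\le2/a^2\le2k^2$. The dictionary therefore has at least $|\mathcal S|/(2k^2)\ge p^{k^c}$ elements. ∎
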